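# Superpolynomial residual decay of an extrapolated simultaneous projection algorithm for multiple-sets split feasibility problems with a smooth proximity function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang and Gao proved that an extrapolated simultaneous subgradient projection algorithm converges for the consistent multiple-sets split feasibility problem in $\mathbb R^N$. We give an algorithm of the same type, with one extrapolated factor and an adaptive relaxation parameter, which stores no earlier directions or halfspaces. It converges for every consistent problem. If the proximity function has a Hölder continuous gradient on bounded sets, then its least value after $k$ iterations is $O(\exp(-\mu k^{1/(8N)}))$ for some $\mu>0$. This covers arbitrary closed convex sets treated by metric projections, and needs no error bound or Slater point. If the proximity function is also semialgebraic, the whole sequence converges at a rate of the same form. Examples show that the earlier algorithm has no such rate and that smoothness cannot be omitted. The constants are very large, so the result is of theoretical interest.

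*Keywords:* multiple-sets split feasibility problem; subgradient; extrapolation; adaptive relaxation; rate of convergence

*MSC 2020:* 90C25, 65K05

## 1. Introduction

Let $A$ be a real $M\times N$ matrix, and let $C_1,\dots,C_t\subset\mathbb R^N$ and $Q_1,\dots,Q_r\subset\mathbb R^M$ be closed convex sets. The multiple-sets split feasibility problem (MSSFP) of Censor et al. [9], which arises in radiation therapy planning, asks for a point of

$$S=\Big\{x\in\bigcap_{i=1}^tC_i:\ Ax\in\bigcap_{j=1}^rQ_j\Big\}.\tag{1.1}$$

Write $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$ with finite convex functions $c_i,q_j$. For positive weights $\alpha_i,\beta_j$ with sum 1, the proximity function is

$$p(x)=\frac12\sum_{i=1}^t\alpha_i\,c_i^+(x)^2+\frac12\sum_{j=1}^r\beta_j\,q_j^+(Ax)^2,\tag{1.2}$$

where $c^+=\max\{c,0\}$. When $c_i,q_j$ are the distances to the sets, this is the function of [9], and the simultaneous projection method is the gradient method for $p$. A version with subgradient projections appears in [10]. Following Pierra [21] and Combettes [11], Dang and Gao [12] lengthened its steps by extrapolated factors. Their Theorem 3.1 gives convergence to a point of $S$, without a rate.

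Later work supplied step sizes that do not involve $\|A\|$ [19], and rates under additional assumptions. Extrapolated methods converge linearly under bounded linear regularity [2], [8]. Overrelaxed variants terminate if there is a Slater point [17]. For semialgebraic problems, Hölder error bounds give polynomial rates [6], [18].

Without regularity, if $\nabla p$ is Lipschitz, constant steps give $p=O(k^{-1})$. The silver step sizes give $O(k^{-\log_2(1+\sqrt2)})$ [1], and momentum gives $O(k^{-2})$ [20]. The result closest to ours is due to Davis, Drusvyatskiy and Jiang [13]. By alternating many short gradient steps with one long Polyak step, they obtain local, nearly linear convergence. They assume a smooth function with fourth-order growth whose Hessian has constant rank along the solution set.

We show that, in each fixed dimension, the relaxation parameter alone can overcome every polynomial rate. Our iteration is

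$$x^{k+1}=x^k-s_k\lambda(x^k)g(x^k),\qquad 0<s_k\le1,\tag{1.3}$$

where $-g$ is a simultaneous subgradient projection direction and $\lambda$ is the usual extrapolated factor. Only the choice of $s_k$ is new. For consistent problems in which $\nabla p$ is Hölder continuous on bounded sets, we prove

$$\min_{i\le k}p(x^i)\le K\exp\big(-\mu k^{1/(8N)}\big).$$

No growth condition, second derivative or structure of $S$ is required. To our knowledge, no superpolynomial rate was known in this generality for an iteration that moves only along the current gradient. Cutting-plane methods are asymptotically faster, including the ellipsoid method [20] and the low-memory methods of [4], but they are not iterations of the form (1.3).

Stabilizing long explicit steps by short ones is an idea found in [13] and in the integration of stiff differential equations [15], where it has also been used recursively [16]. Our main point is a rule for which convexity limits the depth of the recursion to $2N$.

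Section 2 collects the tools and recalls the algorithm of [12]. Section 3 contains the new algorithm and its analysis. Two examples follow in Section 4, and remarks in Section 5.

## 2. Preliminaries

At a point $x$, choose $\gamma_i\in\partial c_i(x)$ and $\eta_j\in\partial q_j(Ax)$, and put

$$C_i(x)=\{y: c_i(x)+\langle\gamma_i,y-x\rangle\le0\},\qquad Q_j(x)=\{y: q_j(Ax)+\langle\eta_j,y-Ax\rangle\le0\}.$$

Let $P$ denote the metric projection. The subgradient projection displacements are $d_i=P_{C_i(x)}(x)-x$ and $e_j=P_{Q_j(x)}(Ax)-Ax$. Define

$$g(x)=\sum_i\alpha_ic_i^+(x)\gamma_i+\sum_j\beta_jq_j^+(Ax)A^{\mathrm T}\eta_j=-\sum_i\alpha_i\|\gamma_i\|^2d_i-\sum_j\beta_j\|\eta_j\|^2A^{\mathrm T}e_j .$$

Then $g(x)\in\partial p(x)$, so $g=\nabla p$ if $p$ is differentiable.

**Lemma 2.1.** *The function $\sqrt p$ is convex. If $z\in S$ and $x\notin S$, then*

$$\langle g(x),x-z\rangle\ge2p(x).\tag{2.1}$$

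*Hence $\lambda(x)=2p(x)/\|g(x)\|^2$ is well defined, and for $s\ge0$,*

$$\|x-s\lambda(x)g(x)-z\|^2\le\|x-z\|^2-4s(2-s)\frac{p(x)^2}{\|g(x)\|^2}.\tag{2.2}$$

*Proof.* The function $\sqrt p$ is a weighted Euclidean norm of a vector of nonnegative convex functions, so it is convex. The inequalities $\langle\gamma_i,x-z\rangle\ge c_i(x)$ and $\langle A^{\mathrm T}\eta_j,x-z\rangle\ge q_j(Ax)$ give (2.1). Expanding the square gives (2.2). ∎

**Definition 2.1.** A *step of size* $h>0$ replaces $x$ by $x-hg(x)$. It is *admissible* if $h\le\lambda(x)$, and *full* if $h=\lambda(x)$. The *duration* of a sequence of steps is the sum of their sizes. Its *cost* is the sum of the numbers $h^2\|g(x)\|^2$.

In the next two lemmas $p$ is differentiable.

**Lemma 2.2** ([7, Theorems 3.1 and 3.2]). *The equation $u'=-\nabla p(u)$, $u(0)=a$, has a unique solution $u(\tau)=\Phi_\tau a$, $\tau\ge0$. Each $\Phi_\tau$ is nonexpansive, $\|\nabla p(\Phi_\tau a)\|$ is nonincreasing in $\tau$, and*

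$$\|\nabla p(\Phi_\tau a)\|\le\|\nabla p(v)\|+\frac{\|a-v\|}{\tau}\qquad(v\in\mathbb R^N,\ \tau>0).\tag{2.3}$$

In particular, $\|\Phi_\tau a-a\|\le\tau\|\nabla p(a)\|$ and $p(a)-p(\Phi_\tau a)\ge\tau\|\nabla p(\Phi_\tau a)\|^2$.

**Lemma 2.3.** *If a sequence of steps of duration $\tau$ and cost $\Delta$ leads from $y$ to $x$, then for every $v$,*

$$\|x-\Phi_\tau v\|^2\le\|y-v\|^2+\Delta .$$

*Proof.* It suffices to treat one step $x=y-h\nabla p(y)$. By convexity, for every $w$,

$$\|x-w\|^2\le\|y-w\|^2-2h\big(p(y)-p(w)\big)+h^2\|\nabla p(y)\|^2.\tag{2.4}$$

Take $w=\Phi_hv$. For $0\le\sigma\le h$,

$$\frac{\mathrm d}{\mathrm d\sigma}\|\Phi_\sigma v-y\|^2\le2\big(p(y)-p(\Phi_\sigma v)\big)\le2\big(p(y)-p(w)\big).$$

Integrate over $[0,h]$ and substitute in (2.4). ∎

The next lemma is an instance of the polynomial method for spherical codes [14].

**Lemma 2.4.** *A family of unit vectors in $\mathbb R^N$ whose pairwise inner products are at most $\xi=1/(4N^2)$ has at most $2N$ members.*

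*Proof.* Let $(\omega_{ij})$ be the Gram matrix of $l$ such vectors. It is positive semidefinite, with trace $l$ and rank at most $N$. Thus $\sum\omega_{ij}\ge0$ and $\sum\omega_{ij}^2\ge l^2/N$. Since $(\omega_{ij}+1)(\omega_{ij}-\xi)\le0$ for $i\ne j$,

$$l^2/N-\xi l^2\le\sum_{i,j}(\omega_{ij}+1)(\omega_{ij}-\xi)\le2l .$$

Hence $l\le8N^2/(4N-1)<2N+1$. ∎

For comparison, here is the method of Dang and Gao.

**Algorithm 2.1** ([12, Algorithm 3.1]). Let $\varrho=\|A\|^2$ and $0<s<2\min\{\varrho,1\}/(1+\varrho)$. With $d_i,e_j$ computed at $x^k$, set

$$x^{k+1}=x^k+s\,\frac{\sum\alpha_i\|d_i\|^2}{\|\sum\alpha_id_i\|^2}\sum\alpha_id_i+\frac s\varrho\,\frac{\sum\beta_j\|e_j\|^2}{\|\sum\beta_je_j\|^2}\sum\beta_jA^{\mathrm T}e_j .$$

A term is omitted when all its displacements vanish.

## 3. Adaptively relaxed extrapolated projection algorithm and its convergence

The algorithm uses a recursive procedure, called a phase, in which the step sizes first grow and then shrink geometrically. Whenever a step produces a much larger gradient, further phases are called to reduce it. Below, $x$ denotes the current point.

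**Algorithm 3.1.** Put $\varepsilon=10^{-5}N^{-4}$ and choose any $x^0$. Stop whenever $p(x)=0$. For $m=1,2,4,8,\dots$ carry out *stage* $m$, with

$$H=2^{-m},\qquad n=64^N\varepsilon^{-7}m^2,\qquad B=(100m^2n/\varepsilon)^{2N}.$$

*Part 1.* Make $B$ full steps.

*Part 2.* Call PHASE repeatedly. End the stage, abandoning all open phases, as soon as one of the following occurs:

- (E1) a requested step is not admissible (it is then not made);
- (E2) a phase is called while $2N$ phases are open;
- (E3) $B$ steps have been made in Part 2.

PHASE. Let $a$ be the current point. Record the numbers $p(a)$ and $G=\|g(a)\|$. Let $\tau$ be the running duration of all steps made since this phase began, including those of nested phases. Within this phase, MOVE$(h)$ means: request a step of size $h$, and afterwards call PHASE as long as $\|g(x)\|>G/\varepsilon$.

- (P1) Repeat MOVE$(\max\{\tau,H\}/n)$ until, at the end of a move, the following test fails:
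$$p(x)\le p(a)-(1-\varepsilon)G^2\tau.\tag{3.1}$$
- (P2) Let $T$ be the present value of $\tau$, and fix $E=(1+\varepsilon)T$. While $E-\tau>H$, do MOVE$((E-\tau)/n)$. The phase is then complete.

Every step, at any depth, counts as one iteration. The points obtained are $x^0,x^1,\dots$, continued as a constant sequence if the algorithm stops. All steps made are admissible, so they have the form (1.3). Each requires one evaluation of $p$ and $g$. Apart from $x$ and $g(x)$, only a few scalars are stored for each of at most $2N$ open phases.

For the superpolynomial rate we assume:

**(H)** *The function $p$ is differentiable, and for some $\nu\in(0,1]$ its gradient is $\nu$-Hölder continuous on bounded sets.*

Condition (H) holds if each $c_i$ and $q_j$ either has a locally $\nu$-Hölder gradient or is the distance to a nonempty closed convex set. In the latter case, the gradient of $\frac12\operatorname{dist}(\cdot,C_i)^2$ is the nonexpansive map $I-P_{C_i}$. Thus (H) is automatic when metric projections are used.

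**Theorem 3.1.** *Assume $S\neq\emptyset$, let $R=\operatorname{dist}(x^0,S)$, and let $\{x^k\}$ be generated by Algorithm 3.1.*

(a) *The sequence is Fejér monotone with respect to $S$ and converges to a point $x^*\in S$. Moreover, $\min_{i<k}p(x^i)\le\Lambda^2R^2/k$ for $k\ge1$, where $\Lambda^2<\infty$ is the supremum of $\sum\alpha_i\|\gamma_i\|^2+\sum\beta_j\|A^{\mathrm T}\eta_j\|^2$ over the iterates.*

(b) *If* (H) *holds, there are $K>0$ and $\mu>0$, with $\mu$ depending only on $N$ and $\nu$, such that*

$$\min_{i\le k}p(x^i)\le K\exp\big(-\mu k^{1/(8N)}\big)\qquad(k\ge0).$$

(c) *If* (H) *holds and $p$ is semialgebraic, there are $K',\mu'>0$ such that*

$$\|x^k-x^*\|\le K'\exp\big(-\mu'k^{1/(8N)}\big)\qquad(k\ge0).$$

Part (c) applies, for instance, to convex polynomial constraints and to closed convex semialgebraic sets treated by metric projections. Part (a) follows by the standard Fejér argument [3]; the new assertions are (b) and (c). In the proofs we may assume that the algorithm does not stop.

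*Proof of* (a). Fejér monotonicity follows from (2.2). Hence the iterates lie in the closed ball $D_0$ of radius $R$ about $z=P_S(x^0)$. Subgradients of finite convex functions on a Euclidean space are bounded on bounded sets, so $\Lambda<\infty$.

The Cauchy–Schwarz inequality gives $\|g\|^2\le2\Lambda^2p$ at the iterates. By (2.2), a full step from $x$ therefore decreases $\|x-z\|^2$ by at least $2p(x)/\Lambda^2$. At least $k/2$ of the first $k$ steps are full, which gives the estimate. Also $p\to0$ along the full steps, so some cluster point lies in $S$. A Fejér monotone sequence with a cluster point in $S$ converges to it. ∎

We now assume (H). Let $D$ be the closed ball of radius $R+1$ about $z$, and let $L$ be a Hölder constant of $\nabla p$ on $D$. Put $\zeta=2^{-\nu m/2}$, and fix a stage with $m$ so large that

$$R\le2^m,\qquad \sup_D\|\nabla p\|\le2^m,\qquad 2L\zeta\le\varepsilon/16.$$

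We will show that some iterate of this stage has $\|\nabla p\|\le\zeta$. **In Lemmas 3.1–3.3 we assume the contrary.** Every phase then has $2^{-m}\le\zeta<G\le2^m$. Since $H^\nu=\zeta^2$, we have $L(2GH)^\nu\le2L\zeta G$, and so

$$\|\nabla p(x)-\nabla p(y)\|\le\varepsilon G/16\quad\text{if }x,y\in D,\ \|x-y\|\le2GH.\tag{3.2}$$

The flow leaves $D_0$ invariant, because it is nonexpansive and fixes $z$.

The *own steps* of a phase are those it requests directly, and its *children* are the phases it calls directly. A *checkpoint* is the end of one of its moves. At every checkpoint, and at the start of every own step, $\|\nabla p\|\le G/\varepsilon$. A checkpoint of (P1) is *successful* if (3.1) holds there. By (2.1), the time $\tau_0$ of a successful checkpoint satisfies $(1-\varepsilon)G^2\tau_0\le p(a)\le GR/2$. Hence

$$\tau_0\le R/G\le4^m.\tag{3.3}$$

**Lemma 3.1.** *The first $n$ moves of a phase request admissible steps, call no children, and end at successful checkpoints. After them $\tau=H$.*

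*Proof.* Put $h=H/n$. Suppose that after $j<n$ such moves the current point $y$ satisfies $\|y-a\|\le2Gjh$. By (3.2), $\|\nabla p(y)\|\le2G$. Thus $y^+=y-h\nabla p(y)$ lies in $D$, and $\|y^+-a\|\le2G(j+1)h$. By (3.2), the gradients at $y$ and $y^+$ are both within $\varepsilon G/16$ of $\nabla p(a)$. Consequently,

$$p(y)-p(y^+)\ge h\langle\nabla p(y^+),\nabla p(y)\rangle\ge(1-\varepsilon)hG^2\ge\tfrac12h\|\nabla p(y)\|^2 .$$

Since $p(y^+)\ge0$, the step is admissible. It calls no child and preserves (3.1). Induction completes the proof. ∎

A *piece* of a phase consists of all steps from its beginning to some moment. Its *height* is the largest number of simultaneously open phases in it, counting the phase itself. Heights are at most $2N$. A piece is *mature* if its duration is at least $H$, and every nested phase that has made a step and is still open has also lasted at least $H$. By Lemma 3.1, complete phases are mature. So are the pieces of all open phases at the moment when a new phase is called or an inadmissible step is requested.

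Put $\delta_d^2=2\cdot8^d/(n\varepsilon^2)$, $\delta=\delta_{2N}$ and $\kappa=\delta/\varepsilon$. Then $\delta^2=2\varepsilon^5/m^2$, and

$$\frac1{n\varepsilon}\le\delta\le\frac{\varepsilon^2}{100m},\qquad \kappa\le\frac{\varepsilon}{100m}.\tag{3.4}$$

**Lemma 3.2.** *Consider a mature piece, of height at most $d\le2N$, of a phase starting at $a$ with $G=\|\nabla p(a)\|$. Let $\tau$ be its duration and $x$ its last point. Then:*

(i) *its cost is at most $\delta_d^2G^2\tau^2$, and hence $\|x-\Phi_\tau a\|\le\delta G\tau$;*

(ii) $p(a)-p(\Phi_\tau a)\ge(1-3\varepsilon)G^2\tau$;

(iii) *if the phase is complete, then $\|\nabla p(x)\|\le(1-\varepsilon/8)G$.*

*Proof.* We use induction on $d$. The children within the piece, the last possibly unfinished, are mature pieces of height at most $d-1$. So they satisfy (i)–(iii). For $d=1$ there are no children, and the argument below applies with empty sums.

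*Step 1. Cost of a segment.* Take consecutive steps of the piece, consisting of own steps and of such children. Let $y$ be the first point of this segment, $\sigma$ its duration, $\Delta$ its cost, and $\Delta_0$ the cost of its own steps. Let its children start at $a_i$ with gradient norms $G_i$ and have durations $\tau_i$. For any $v$ with $\|\nabla p(v)\|\le G$, put

$$b=\|y-v\|+G\sigma,\qquad J=\sum_iG_i^2\tau_i^2 .$$

We claim that

$$J\le7(b^2+\Delta_0),\qquad \Delta\le2\Delta_0+7\delta_{d-1}^2b^2.\tag{3.5}$$

Let $w_i=\Phi_{\tau_i}a_i$. Suppose a step of child $i$ starts at $y'$, at time $\sigma'$ after the child began. Lemma 2.3 and (i) give $\|y'-a_i\|\le G_i\sigma'+\delta G_i\tau_i$, and convexity gives $p(y')\ge p(a_i)-G_i\|y'-a_i\|$. Multiply by the step size $h$ and sum over the child. By (ii) and $\sum h\sigma'\le\tau_i^2/2$,

$$\sum_{\text{child }i}h\big(p(y')-p(w_i)\big)\ge\big(1-3\varepsilon-\tfrac12-\delta\big)G_i^2\tau_i^2\ge\tfrac13G_i^2\tau_i^2.\tag{3.6}$$

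Now compare the segment with the flow starting at $v$. By Lemma 2.3, each iterate is within $\|y-v\|+\sqrt\Delta$ of the flow point at the same time. By nonexpansiveness, the same holds for each $w_i$, at the time when child $i$ ends. All these points therefore lie within $\bar b=b+\sqrt\Delta$ of $v$. At each of them, $p$ is at least $\underline p=p(v)-G\bar b$.

Summing (2.4) with $w=v$ over the segment gives

$$\sum h\big(p(y')-\underline p\big)\le\tfrac12\big(\|y-v\|^2+\Delta\big)+G\sigma\bar b\le\bar b^{\,2}.$$

Every summand is nonnegative, and $p(w_i)\ge\underline p$. Hence (3.6) yields $J\le3\bar b^{\,2}\le6b^2+6\Delta$. By (i) for the children, $\Delta\le\Delta_0+\delta_{d-1}^2J$. Since $42\delta^2\le1$, (3.5) follows.

*Step 2. Duration of a move.* Suppose that MOVE$(h)$ starts at $x'$, that $h\le\theta/n$, and that $\|\nabla p(v)\|\le G$. We claim that the part of this move inside the piece has duration at most

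$$2\delta\theta+\|x'-v\|/G.\tag{3.7}$$

Apply Step 1 to the segment formed by the children of this move, for which $\Delta_0=0$. Here $G_i>G/\varepsilon$, and $G_{i+1}\le(1-\varepsilon/8)G_i$ by (iii). Thus $\sum G_i^{-2}\le8\varepsilon/G^2$. By the Cauchy–Schwarz inequality,

$$G^2\sigma^2\le8\varepsilon J\le56\varepsilon b^2\le b^2/4 .$$

Therefore $G\sigma\le\|y-v\|\le\|x'-v\|+hG/\varepsilon$. Adding the size $h$ of the own step and using (3.4), we obtain (3.7).

*Step 3. Proof of* (i). Since $\tau\ge H$, every own step has size at most $\tau/n$. Hence $\Delta_0\le G^2\tau^2/(n\varepsilon^2)$. Apply (3.5) to the whole piece with $v=a$:

$$\Delta\le(\delta_0^2+7\delta_{d-1}^2)G^2\tau^2\le\delta_d^2G^2\tau^2 .$$

The distance estimate follows from Lemma 2.3. This proves (i) also for the shorter pieces that end at checkpoints with time at least $H$.

*Step 4. Part* (P1). Let $\tau_0\ge H$ be the time of the last successful checkpoint in the piece, and let $x'$ be its point. By (i), $\|x'-\Phi_{\tau_0}a\|\le\delta G\tau_0$. Convexity at $\Phi_{\tau_0}a$ and (3.1) give

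$$p(a)-p(\Phi_{\tau_0}a)\ge(1-\varepsilon-\delta)G^2\tau_0.\tag{3.8}$$

By (3.7) with $v=\Phi_{\tau_0}a$ and $\theta=\tau_0$, the next move lasts at most $3\delta\tau_0$. So the portion of (P1) inside the piece has duration at most $(1+3\delta)\tau_0$.

Suppose that (P1) ends inside the piece, at time $T$ and point $y_0$. Put $v_0=\Phi_Ta$ and $\theta_0=\varepsilon T$. We have $\|y_0-v_0\|\le\delta GT$ and $\|\nabla p(y_0)\|\le G/\varepsilon$, so $p(v_0)\ge p(y_0)-\kappa G^2T$. Since (3.1) fails at $y_0$,

$$T\|\nabla p(v_0)\|^2\le p(a)-p(v_0)\le(1-\varepsilon+\kappa)G^2T .$$

Together with (3.3), this gives

$$\|\nabla p(v_0)\|\le(1-\varepsilon/4)G,\qquad\|y_0-v_0\|\le\kappa G\theta_0,\qquad\theta_0\le4^m.\tag{3.9}$$

*Step 5. Part* (P2). Call $E$ minus the elapsed time the *remaining time*, and divide (P2) into windows $i=0,1,\dots$ as follows. Window $i$ starts at a checkpoint $y_i$ with remaining time $\theta_i>H$. It ends at the first checkpoint with remaining time at most $\max\{\theta_i/2,H\}$. Since $H<\theta_i\le2^{-i}4^m$, we have $i<3m$.

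We construct points $v_i\in D_0$ such that

$$\|\nabla p(v_i)\|\le(1-\varepsilon/4+2i\kappa)G,\qquad\|y_i-v_i\|\le\kappa G\theta_i.\tag{3.10}$$

For $i=0$ this is (3.9). Suppose that (3.10) holds for $i$. Then $\|\nabla p(v_i)\|\le G$ by (3.4).

Let $x'$ be a checkpoint of window $i$, reached at time $\sigma\le\theta_i$ after $y_i$. Apply (3.5) with $v=v_i$ to the segment from $y_i$ to $x'$. Here $\Delta_0\le G^2\theta_i^2/(n\varepsilon^2)$ and $b\le2G\theta_i$, so

$$\Delta\le(\delta_0^2+28\delta_{d-1}^2)G^2\theta_i^2\le4\delta^2G^2\theta_i^2 .$$

Lemma 2.3 gives

$$\|x'-\Phi_\sigma y_i\|\le2\delta G\theta_i,\qquad\|x'-\Phi_\sigma v_i\|\le2\kappa G\theta_i.\tag{3.11}$$

Every move of the window starts at some $\sigma<\theta_i/2$. By (3.7) with $v=\Phi_\sigma v_i$, it lasts at most $(2\delta+2\kappa)\theta_i\le\theta_i/4$. So the remaining time stays above $\theta_i/4$ throughout the window. In particular, the elapsed time of the phase never exceeds $E$, and (3.11) also holds at the end of the window.

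If another window follows, then $\theta_i/4<\theta_{i+1}\le\theta_i/2$. Put $\sigma=\theta_i-\theta_{i+1}\ge\theta_i/2$ and $v_{i+1}=\Phi_\sigma y_i$. By (2.3) and (3.11),

$$\|\nabla p(v_{i+1})\|\le\|\nabla p(v_i)\|+2\kappa G,\qquad\|y_{i+1}-v_{i+1}\|\le8\delta G\theta_{i+1}\le\kappa G\theta_{i+1}.$$

This is (3.10) for $i+1$.

*Step 6. Proof of* (ii) *and* (iii). Steps 4 and 5 show that $\tau_0\le\tau\le(1+\varepsilon)(1+3\delta)\tau_0$. Since $p$ decreases along the flow, (3.8) implies (ii).

Now let the phase be complete. If $\theta_0\le H$, put $w=v_0$. Otherwise the phase ends at some time $\sigma$ of a window with $\theta_i<4H$, and we put $w=\Phi_\sigma v_i$. In both cases (3.9)–(3.11) give

$$\|x-w\|\le8\kappa GH\le2GH,\qquad\|\nabla p(w)\|\le(1-\varepsilon/4+6m\kappa)G .$$

By (3.2) and (3.4),

$$\|\nabla p(x)\|\le\Big(1-\frac\varepsilon4+\frac{6\varepsilon}{100}+\frac\varepsilon{16}\Big)G\le\Big(1-\frac\varepsilon8\Big)G.\qquad∎$$

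**Lemma 3.3.** *None of the events* (E1)–(E3) *occurs.*

*Proof.* (E1) By Lemma 3.1, we need only consider a step requested at a checkpoint $x$ with $\tau\ge H$. Put $\omega=G^2\tau/p(a)$. Lemma 3.2(ii) gives $\omega\le2$. The convexity of $\sqrt p$ and $\|\Phi_\tau a-a\|\le G\tau$ give

$$\sqrt{p(\Phi_\tau a)}\ge(1-\omega/2)\sqrt{p(a)} .$$

Using (ii) again, $(1-3\varepsilon)\omega\le\omega-\omega^2/4$, so $\omega\le12\varepsilon$. By (i), $\|x-a\|\le2G\tau$, and therefore $p(x)\ge p(a)-2G^2\tau\ge G^2\tau$. The requested size satisfies $h\le\tau/n$, so

$$h\|\nabla p(x)\|^2\le\frac{G^2\tau}{n\varepsilon^2}\le p(x).$$

Thus the step is admissible.

(E2) Suppose that a phase with data $a,G$ is open, and that a phase nested in it, at any depth, is called at $x$. Then $\|\nabla p(x)\|>G/\varepsilon$, and the piece from $a$ to $x$ is mature. By convexity and Lemma 3.2,

$$\langle\nabla p(a),a-x\rangle\ge p(a)-p(\Phi_\tau a)-\delta G^2\tau\ge(1-3\varepsilon-\delta)G^2\tau,$$

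while $\|a-x\|\le(1+\delta)G\tau$. The unit vector $e=(a-x)/\|a-x\|$ therefore satisfies $\langle\nabla p(a)/G,e\rangle\ge1-5\varepsilon$. Hence $\|\nabla p(a)/G-e\|\le\sqrt{10\varepsilon}$.

Monotonicity of the gradient gives $\langle\nabla p(x),e\rangle\le\langle\nabla p(a),e\rangle\le G$. It follows that

$$\Big\langle\frac{\nabla p(x)}{\|\nabla p(x)\|},\frac{\nabla p(a)}{G}\Big\rangle\le\varepsilon+\sqrt{10\varepsilon}\le\frac1{4N^2}.$$

If (E2) occurred, the initial gradients of the $2N$ open phases and of the called phase would give $2N+1$ unit vectors satisfying this bound pairwise. This contradicts Lemma 2.4.

(E3) In (P1), the first $n$ moves bring $\tau$ to $H$, and every $n$ further moves at least double it. By (3.3), (P1) has at most $5mn$ moves. In (P2), every $n$ moves at least halve the remaining time. By (3.9), (P2) has at most $3mn$ moves. So a phase has at most $8mn$ own steps.

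Consider the successive phases called in one move, or directly by Part 2. Their initial gradient norms lie in $(2^{-m},2^m]$. By Lemma 3.2(iii), each is at most $1-\varepsilon/8$ times the preceding one. Hence there are at most $1+8m\ln4/\varepsilon\le12m/\varepsilon$ such phases.

Let $W_d$ be the largest number of steps in such a succession when all heights are at most $d$, and put $W_0=0$. Then

$$W_d\le\frac{96m^2n}{\varepsilon}(1+W_{d-1}).$$

Thus $1+W_{2N}\le(1+96m^2n/\varepsilon)^{2N}\le B$, which excludes (E3). ∎

*Proof of Theorem 3.1* (b), (c). Every stage ends with one of the events (E1)–(E3). Lemma 3.3 therefore refutes our standing assumption. So for every sufficiently large $m$, stage $m$ contains an iterate with $\|\nabla p\|\le2^{-\nu m/2}$. By (2.1), this iterate has $p\le R\,2^{-\nu m/2}$.

We have $B=K_Nm^{8N}$ with $K_N=(100\cdot64^N\varepsilon^{-8})^{2N}$. Since $m$ doubles, stage $m$ is finished after at most $4K_Nm^{8N}$ iterations in total. Given a large $k$, take the largest power of two $m$ with $4K_Nm^{8N}\le k$. Then $m\ge\frac12(k/(4K_N))^{1/(8N)}$. This proves (b) with

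$$\mu=\frac{\nu\ln2}{4}(4K_N)^{-1/(8N)},$$

after $K$ is enlarged to cover the remaining finitely many $k$.

For (c) we use the Łojasiewicz inequality [5, Corollary 2.6.7]: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^l\le K_0|f_1|$ for some $K_0$ and some positive integer $l$. Apply it on $D_0$ with $f_1=p$ and $f_2=\operatorname{dist}(\cdot,S)$. For $i\le k$, Fejér monotonicity places both $x^k$ and $x^*$ within $\operatorname{dist}(x^i,S)$ of $P_S(x^i)$. Hence

$$\|x^k-x^*\|\le2\min_{i\le k}\operatorname{dist}(x^i,S)\le2\Big(K_0\min_{i\le k}p(x^i)\Big)^{1/l},$$

and (c) follows from (b). ∎

## 4. Examples

In both examples $N=M=2$, $t=r=1$, $A=I$, $\alpha_1=\beta_1=\frac12$ and $S=\{0\}$. We write $x^k=(u_k,v_k)$.

**Example 4.1** (Algorithm 2.1 can be polynomially slow on smooth data). Let $c_1(u,v)=u^2-v$, $q_1(u,v)=u^2+v$ and $x^0=(1,0)$. The permitted parameters are $0<s<1$. Algorithm 2.1 gives $v_k=0$ and

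$$u_k>u_{k+1}=u_k-\frac{4su_k^3}{1+4u_k^2}\ge\frac{u_k}{1+4u_k^2}.$$

Thus $u_{k+1}^{-2}\le u_k^{-2}+24$, and

$$\|x^k\|\ge(1+24k)^{-1/2},\qquad p(x^k)\ge\tfrac12(1+24k)^{-2}.$$

For Algorithm 3.1 on the same problem, Theorem 3.1(c) gives $\|x^k\|=O(\exp(-\mu'k^{1/16}))$.

**Example 4.2** (condition (H) cannot be omitted). Let $c_1(u,v)=u^2+|v|$, $q_1\equiv-1$ and $x^0=(1/5,0)$. Use the subgradient $(2u,1)$ for $v\ge0$ and $(2u,-1)$ for $v<0$. Consider (1.3) with arbitrary $s_k\in(0,1]$, and put $\vartheta_k=s_k/(1+4u_k^2)$. Then

$$u_{k+1}=u_k\big(1-2\vartheta_k(u_k^2+|v_k|)\big),\qquad|v_{k+1}|=\big|(1-\vartheta_k)|v_k|-\vartheta_ku_k^2\big| .$$

Suppose that $0<u_k\le1/5$ and $|v_k|\le2u_k^2$. Then $0<u_{k+1}\le u_k$, and

$$u_{k+1}^2\ge u_k^2(1-12\vartheta_ku_k^2)\ge u_k^2(1-\vartheta_k/2),\qquad|v_{k+1}|\le(2-\vartheta_k)u_k^2\le2u_{k+1}^2 .$$

So these conditions hold for all $k$, and $u_{k+1}^{-2}\le u_k^{-2}+24$. Consequently $p(x^k)\ge\frac14(25+24k)^{-2}$. With these subgradients, no choice of $s_k\in(0,1]$ gives a superpolynomial rate, although $p$ is semialgebraic.

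## 5. Concluding remarks

Algorithm 3.1 converges for every consistent MSSFP, as the method of [12] does, and it uses the same information in each iteration. It has one extrapolated factor in place of two, weights each displacement by its squared subgradient norm, and varies the relaxation parameter. Under (H), its best residual decreases faster than any power of $k$. Example 4.1 shows that some change to the earlier algorithm is necessary for this conclusion.

The parameters were chosen to simplify the proof. They are far too large for computation, and we make no claim about practical speed. We have not shown that the exponent $1/(8N)$ is optimal. We also do not know whether some choice of $s_k$ in (1.3) gives geometric decay of the residual for every consistent problem satisfying (H).
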